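# How Many Looks Does a Timely Alarm Take? Brownian Time Series and Convex Deadlines in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker pays $c$ for each sample of a $d$-dimensional Brownian motion with known drift $b$ and unit covariance. If the process will leave a known convex set before an independent exponential discharge time, she must raise an alarm before it does. We determine, up to logarithmic factors, how many samples this takes in the worst case. The answer is $\Lambda=1+\min\{|b|,\sqrt d,\log m\}$, where $m\le\infty$ is the number of facets of the set. When delay itself is not charged, a policy that keeps the suspense of every wait constant has Bayes risk $O(c\Lambda\log^4((2+|b|)/c))$. Conversely, whenever $\Lambda$ is large, there is an instance on which every policy with small constant error needs $\Omega(\Lambda/\log\Lambda)$ samples. Without drift the dimension disappears: the risk is at most $(4p+o(1))\,c\log^2(1/c)$ uniformly over all dimensions and convex sets, where $p$ is the prior probability of the adverse event. Every bounded smooth convex set attains this constant. Without convexity, the number of samples needed is unbounded even in the plane.

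## 1 Introduction

Early warning is usually based on many measurements at once. A ward patient is safe while a vector of laboratory values stays in an acceptable region, and each panel of tests is costly. Alaa and van der Schaar [1] modelled such tasks as Bayesian decision problems whose deadline is triggered by the monitored time series itself. For a scalar series, they described a *rendezvous* structure: each sample fixes the date of the next, by weighing what will be learned (surprise) against the chance that the adverse event comes first (suspense).

This structure does not say whether a good balance exists. A wait short enough to be safe might teach the decision-maker almost nothing, and she would then have to watch almost continuously. The danger seems greatest in high dimension, where the event can arrive from exponentially many directions.

In this paper, we settle the question, up to logarithms, for Brownian time series and convex safe sets. Consider all instances of the model of Section 2 with dimension $d$, drift of norm $B$, and at most $m$ facets. Put $\Lambda=1+\min\{B,\sqrt d,\log m\}$. If the sampling cost is $c\le1/2$ and $\Lambda$ exceeds an absolute constant, Theorems 2 and 3 show that the optimal risk $R^*$ satisfies

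$$\kappa\min\Big\{1,\frac{c\Lambda}{\log\Lambda}\Big\}\ \le\ \sup R^*\ \le\ C\min\Big\{1,\ c\Lambda\log^4\frac{2+B}{c}\Big\}.$$

Early warning is therefore hard only when a strong drift, a high dimension and a complicated boundary occur together. A drift of order one in each coordinate requires about $\sqrt d$ samples for the worst convex set, but only polylogarithmically many for a box. Without drift, Theorem 4 gives a dimension-free bound with the best possible leading constant. In these results the deadline is the only source of time pressure. Corollary 2 adds a linear delay cost to the upper bound.

**Related Works** Sequential testing goes back to Wald [2], and deadlines independent of the data were studied in [3]. Costly or limited observation dates are treated in [4–8], through free-boundary problems, fixed-point characterizations, numerical schemes and convergence to continuous monitoring. The suboptimality of evenly spaced observations is shown in [9]. We know of no earlier result that determines how the number of samples depends on the dimension. Inspecting at a constant conditional failure probability is an old idea in reliability [10]; our contribution is its analysis for a multivariate context.

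The closest quantitative results concern the simulation of exit times. The walk on spheres reaches the boundary of a convex set in logarithmically many steps [11, 12], with constants that depend on $d$. It moves between hitting times, which cannot be booked in advance. The adaptive scheme of [13] does fix each step in advance, with a dimension-dependent safety margin. As in [12], we count steps with a potential function in Theorem 4.

The quantities $\sqrt d$ and $\log m$ are, in order of magnitude, the squares of the largest Gaussian surface areas of convex sets [14, 15] and of polyhedra [16]. Our hard instance is a moving version of Nazarov's random polytope [15]. Our upper bound uses his facet argument [16] and the Landau–Shepp inequality [17]. Obtaining concavity from Brownian scaling is in the spirit of Borell [18], and Hardy inequalities weighted by an exit-time scale appear in [19]. Our nonconvex example is the classical "crushed ice" domain [20].

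## 2 Timely Decision Making with a Multivariate Context

**Time Series Model** The time series is $X(t)=x_0+bt+W(t)$, where $W$ is a standard Brownian motion in $\mathbb R^d$. Its filtration is $(\mathcal F_t)$. Any nondegenerate constant covariance reduces to this case by a linear change of coordinates.

The *safe set* $K\ne\mathbb R^d$ is open and contains $x_0$. It is convex unless we say otherwise. If $K$ is an intersection of finitely many open half-spaces, $m$ is their number; otherwise $m=\infty$. Let

$$\tau=\inf\{t:X(t)\notin K\},\qquad \Lambda=1+\min\{|b|,\sqrt d,\log m\}.$$

The *discharge time* $H$ is exponential with mean one and independent of $X$. The latent hypothesis is $\Theta=\mathbf 1_{\{\tau<H\}}$. If $\Theta=1$, the adverse event occurs at time $\tau$. If $\Theta=0$, it never occurs. The belief just after observing $X(t)=x$ is $\mu(x)=\mathbb E_xe^{-\tau}$, and the prior is $p=\mu(x_0)$. This is a multivariate version of the level-crossing example in [1], with the difference that uneventful episodes end in discharge.

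**Information** The decision-maker knows $x_0$, $b$ and $K$, and she sees the episode end at $\tau\wedge H$. Between samples she learns only that it has not yet ended, so her policy has the rendezvous form of [1]. At $t_0=0$ and at each sampling date $t_k$, she chooses a *wait* in $[0,\infty]$ and an action to take at its end if the episode is still running. She may randomize. The action is either another sample or a final declaration $\hat\theta\in\{0,1\}$. We write $T$ for the date of the declaration, with $T=\infty$ if there is none, and $N$ for the number of samples bought.

**Policies and Risks** For fixed $C_0,C_1,C_r>0$ and $0<c\le1/2$, the loss is that of [1] without the linear delay term:

$$\ell=\big(C_1\mathbf 1_{\{\hat\theta=0,\Theta=1\}}+C_0\mathbf 1_{\{\hat\theta=1,\Theta=0\}}\big)\mathbf 1_{\{T<\tau\wedge H\}}+C_r\mathbf 1_{\{\Theta=1,\,T\ge\tau\}}+cN .$$

The risk is $R(\pi)=\mathbb E\ell$, and $R^*=\inf_\pi R(\pi)$. Let $\mathcal A=\{\hat\theta=1,\ T<\tau\wedge H\}$ be the event of an alarm, and let $\mathrm{err}=\mathbb P(\mathbf 1_{\mathcal A}\ne\Theta)$. Then

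$$\min(C_0,C_1,C_r)\,\mathrm{err}\ \le\ R(\pi)-c\,\mathbb EN\ \le\ \max(C_0,C_1,C_r)\,\mathrm{err}.\tag{1}$$

Positive constants $\kappa$ and $C$ may change from line to line. They depend at most on $C_0,C_1,C_r$ unless indicated. We write $Z$ for a standard Gaussian vector, $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\delta(x)=\operatorname{dist}(x,\partial K)$.

## 3 The Number of Samples Behind a Timely Decision

### 3.1 The Suspense Scale

In high dimension, the distance to the boundary says little about how long one can safely wait. We use the following scale instead. Throughout this subsection, $b=0$.

> **Suspense scale $\rho_q$:** For an integer $q\ge1$, let $f_q(x)=\mathbb E_x\tau^{-q}$ and $\rho_q=f_q^{-1/(2q)}$. Markov's inequality gives
> $$\mathbb P_x(\tau\le u)\le\big(u/\rho_q(x)^2\big)^q.\tag{2}$$

**Theorem 1 (Suspense forces surprise).** *Let $b=0$ and let $K$ be convex. Each $\rho_q$ is smooth and concave on $K$, with $0<\rho_{q+1}\le\rho_q\le\delta$, and*

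$$(2q+1)|\nabla\rho_q|^2+\rho_q|\Delta\rho_q|=\rho_q^2\,\frac{f_{q+1}}{f_q}\ \ge\ 1.\tag{3}$$

**Proof:** The function $F(t,x)=\mathbb P_x(\tau\le t)$ solves $\partial_tF=\frac12\Delta F$ in $K$. As $t\to0$, it vanishes faster than any power of $t$, locally uniformly in $x$. Hence $f_q=q\int_0^\infty t^{-q-1}F\,dt$ is locally bounded, and integration by parts gives

$$\tfrac12\Delta f_q=q\,f_{q+1}$$

in the sense of distributions. This holds for every $q$, so elliptic regularity makes every $f_q$ smooth.

Jensen's inequality gives $\rho_{q+1}\le\rho_q$. The exit occurs no later than the hitting time of a supporting hyperplane at distance $\delta(x)$. That time has the law of $\delta(x)^2/Z_1^2$, so $\rho_1\le\delta$.

Let $r(x)=\sup\{r>0:x+rW(s)\in K\text{ for all }s\le1\}$. By Brownian scaling, $r(x)$ has the law of $\sqrt\tau$ under $\mathbb P_x$. For each path, $r$ is concave in $x$, because $K$ is convex. The map $Y\mapsto(\mathbb EY^{-2q})^{-1/(2q)}$ on positive random variables is increasing, and it is concave by the reverse Minkowski inequality. Thus $\rho_q$ is concave.

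Substituting $f_q=\rho_q^{-2q}$ in the displayed equation and using $\Delta\rho_q\le0$ gives the equality in (3). Its right side equals $(\rho_q/\rho_{q+1})^{2q+2}\ge1$. $\square$

Theorem 1 says that the suspense scale cannot stand still: it must either fluctuate or drift downward. A wait of length $\rho_q^2/e$ misses the deadline with probability at most $e^{-q}$, while the drift of $\log\rho_q(X(t))$ is at most $-1/((4q+2)\rho_q^2)$. An exponentially small risk thus buys progress of order $1/q$, in every dimension. The next corollary shows that a small scale makes the adverse event nearly certain.

**Corollary 1 (Short waits mean strong beliefs).** *In the setting of Theorem 1, put $A_q=6\sqrt{2q+1}$. For all $\lambda>0$,*

$$1-\mathbb E_xe^{-\lambda\tau}\le\tfrac12A_q\sqrt\lambda\,\rho_q(x),\qquad\text{and}\qquad\rho_1\le A_q\rho_q .$$

**Proof:** Write $\rho=\rho_q$, $a=\sqrt{(2q+1)\lambda}$ and $v=(1-a\rho)_+^3$. Where $a\rho<1$, (3) gives

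$$\tfrac12\Delta v=3a^2(1-a\rho)|\nabla\rho|^2+\tfrac32a(1-a\rho)^2|\Delta\rho|\ \ge\ a^2(1-a\rho)^2\big(|\nabla\rho|^2+\rho|\Delta\rho|\big)\ \ge\ \lambda v.$$

The function $v$ is $C^2$, bounded, and tends to $1$ at $\partial K$. Itô's formula therefore yields $\mathbb E_xe^{-\lambda\tau}\ge v(x)\ge1-3a\rho(x)$, which is the first claim. For the second, take $\lambda=(A_q\rho_q(x))^{-2}$ and use $e^{-y}\le1/(2y)$ to obtain $f_1(x)\ge\lambda$. $\square$

### 3.2 The Constant-Suspense Policy

We now allow any drift.

> **Constant-suspense policy $\pi_\beta$:** On observing $x$, including $x_0$ at time zero, raise the alarm at once if $\mu(x)\ge1-c$. Otherwise sample again after
> $$D(x)=\max\{u\le1:\mathbb P_x(\tau\le u)\le\beta\}.$$

The law of $\tau$ has no atoms in $(0,\infty)$, since $\partial K$ is Lebesgue-null. So the maximum exists, and $\mathbb P_x(\tau\le D(x))=\beta$ whenever $D(x)<1$. A false alarm has probability at most $c$, and each wait misses the deadline with conditional probability at most $\beta$. Hence

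$$\mathrm{err}\le c+\beta(\mathbb EN+1).\tag{4}$$

The analysis uses three Gaussian facts.

**(G1) Dilation** [17]. If a convex set $S$ has standard Gaussian measure $\Phi(a)$ with $a>0$, then $\lambda S$ has measure at least $\Phi(\lambda a)$ for all $\lambda\ge1$.

**(G2) Shift.** If $z\ge1$ and $|y|\le1/z$, then $\mathbb P(Z\in S)\le e^{3/2}\,\mathbb P(Z+y\in S)+e^{-z^2/2}$ for every Borel set $S$. Indeed, the ratio of the two densities is at most $e^{3/2}$ outside $\{x:\langle x,y\rangle<-z|y|\}$.

**(G3) Facets** (Nazarov's argument, see [16]). Take finitely many unit vectors $n_i$ and numbers $a_i\le\bar a$, where $\bar a\ge0$. Let $\Xi(r)=\mathbb P(\max_i(\langle n_i,Z\rangle-a_i)\ge r)$. Then $-\Xi'(r)\le(\bar a+r+1)\,\Xi(r)$ for almost all $r\ge0$.

To see this, note that $-\Xi'(r)$ is the Gaussian surface area of the polyhedron $\{x:\langle n_i,x\rangle<a_i+r\text{ for all }i\}$. The outward normal prisms over its facets are disjoint and lie in its complement. The area of facet $i$ is the measure of its prism times $\varphi(a_i+r)/\bar\Phi(a_i+r)$, and this ratio is at most $\bar a+r+1$.

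**Theorem 2 (Few samples suffice).** *Let $\mathcal L=\log((2+|b|)/c)$. For every $d$, $b$, convex $K$ and $x_0\in K$, the policy $\pi_c$ satisfies*

$$\mathbb EN\le C\Lambda\mathcal L^4,\qquad R(\pi_c)\le Cc\Lambda\mathcal L^4 .$$

**Proof:** By (1) and (4), it suffices to bound $\mathbb EN$. We show that short waits are needed only when an exit is likely at a nearby date, and then use the fact that the exit happens once. Put $\zeta=e^{-\mathcal L}$.

*Step 1: a shortest wait.* Let $\mathbb P^0$ denote the driftless law, and let $\rho_1$ be its suspense scale. Since $|b|\zeta\le1$, Girsanov's theorem and the Cauchy–Schwarz inequality give

$$\mathbb P_x(E)\le2\,\mathbb P^0_x(E)^{1/2}\qquad\text{for }E\in\mathcal F_{\zeta^2}.$$

Suppose that $1-\mu(x)>c$. Then $\mathbb P_x(\tau>\zeta^2)\ge c-\zeta^2\ge c/2$, so $\mathbb P_x^0(\tau>\zeta^2)\ge c^2/16$. Corollary 1 with $q=1$ and $\lambda=\zeta^{-2}$ gives $\rho_1(x)\ge\kappa\zeta^3$. By (2), $\mathbb P_x(\tau\le u)\le2\sqrt u/\rho_1(x)$ for $u\le\zeta^2$.

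Every wait therefore lasts at least $h_0=\kappa\zeta^8$, where we take $\kappa\le1/100$. Define $z>0$ by $e^{-z^2/2}=h_0^2$. Then $4\le z^2\le C\mathcal L$.

*Step 2: deterministic dates.* The expected number of waits of length $1$ is at most $2$. Fix a dyadic $h\in(h_0/2,1/2]$, and let $N_h$ count the waits with length in $[h,2h)$. Call $y\in K$ *alert* if $\mathbb P_y(\tau\le3h)\ge ch$, and put

$$\alpha(t)=\mathbb P(X(t)\text{ is alert},\ \tau>t).$$

At most one counted wait begins in $[ih,(i+1)h)$. If one does, then with conditional probability at least $c$ the exit occurs by time $(i+3)h$. So, given the past at time $ih$, such a wait has probability at most $\mathbb P_{X(ih)}(\tau\le3h)/c$. This is below $h$ unless $X(ih)$ is alert. The wait also requires $\tau\wedge H>ih$. Therefore

$$\mathbb EN_h\le2+\sum_{i\ge0}e^{-ih}\alpha(ih).\tag{5}$$

*Step 3: amplification.* Write $\psi(y,u)=\mathbb P(y+\sqrt uZ\notin K)$. For $0<r\le h_0/2$, the point $X(\tau+r)$ lies beyond a supporting hyperplane at $X(\tau)$ with conditional probability at least $\bar\Phi(|b|\sqrt r)\ge\bar\Phi(1)>1/7$. For an alert $y$ this gives

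$$\int_0^{4h}\psi(y+ub,u)\,du\ge ch\,h_0/14 .$$

So some $u\le4h$ has $\psi(y+ub,u)\ge ch_0/56\ge\bar\Phi(z)$. Put $v=4z^2h$. By the contrapositive of (G1), $\psi(y+ub,v)\ge\bar\Phi(1)$.

If a point of a segment lies outside $K$, so does one of its endpoints. Hence $\psi(y,v)+\psi(y+4hb,v)\ge1/7$. For $0<s\le t$, the Markov property now gives

$$\alpha(t)\le7\sum_{u\in\{0,4h\}}\mathbb P(\tau>t-s,\ Y_u\notin K),\qquad Y_u=X(t-s)+(s+u)b+\sqrt{s+v}\,Z,\tag{6}$$

where $Z$ is independent of $X$.

*Step 4: comparison with a real exit.* Suppose that

$$t\le2z^2,\qquad s+v\le t/6,\qquad\sqrt{st}\ge6z^2v\Lambda .\tag{7}$$

We claim that, for $u\in\{0,4h\}$,

$$\mathbb P(\tau>t-s,\ Y_u\notin K)\le C\,\mathbb P(t-s<\tau\le t+4v)+Ce^{-z^2/2}.\tag{8}$$

There is one argument for each term in the definition of $\Lambda$.

*Case $\Lambda=1+|b|$.* Given $\mathcal F_{t-s}$, the vector $X(t+v)$ has the law of $Y_u+(v-u)b$. In units of the standard deviation, this shift is at most $v|b|/\sqrt s\le1/z$. So (8) follows from (G2).

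*Case $\Lambda=1+\sqrt d$.* Choose $\eta\in[0,2v/t]$ so that $t'=(1+\eta)(t+u)$ satisfies

$$t'-(t-s)=(1+\eta)^2(s+v).$$

Such an $\eta$ exists by continuity. At $\eta=0$, the left side is $s+u\le s+v$. At $\eta=2v/t$, it is at least $s+2v$, while the right side is at most $(1+3\eta)(s+v)\le s+2v$. Note also that $t'\le t+4v$.

Since $K$ is convex and contains $x_0$, the event $Y_u\notin K$ implies that

$$x_0+(1+\eta)(Y_u-x_0)=\Big[x_0+t'b+W(t-s)+\sqrt{t'-t+s}\,Z\Big]+\eta W(t-s)$$

lies outside $K$. Given $\mathcal F_{t-s}$, the bracket has the law of $X(t')$. By Gaussian concentration, $|W(t-s)|\le\sqrt t(\sqrt d+z)$ except with probability $e^{-z^2/2}$. When this bound holds, the normalized shift is at most $2v(\sqrt d+z)/\sqrt{st}\le1/z$, and (G2) gives (8).

*Case $\Lambda=1+\log m$.* Write $K=\{y:\langle n_i,y\rangle<k_i,\ i\le m\}$ with unit vectors $n_i$. Put $\bar a^2=z^2+2\log m$, so that $\bar a^2\le z^2\Lambda$.

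Unconditionally, $Y_u$ is Gaussian with mean $x_0+(t+u)b$ and covariance $(t+v)I$. So it violates a constraint with $\langle n_i,b\rangle<-2\bar a/\sqrt t$ with probability at most $e^{-\bar a^2/2}$. Discard all such constraints, at total cost $e^{-z^2/2}$.

Now condition on $\mathcal F_{t-s}$, and write the violation of constraint $i$ as $\langle n_i,Z\rangle\ge a_i$. Discard the constraints with $a_i>\bar a$, at the same cost. For those that remain, put $r=2v\bar a/\sqrt{st}\le1/(3\bar a)$. Then (G3) gives $\Xi(0)\le e\,\Xi(r)$. On the event defining $\Xi(r)$, some remaining constraint is violated by a margin of at least $2v\bar a/\sqrt t$, so $Y_u+(v-u)b\notin K$. This vector has the conditional law of $X(t+v)$, and (8) follows.

*Step 5: summation.* The dates $ih=0$ and $ih\ge z^2$ contribute at most $2$ to the sum in (5). Cover the others by $O(z^2)$ blocks $[U,2U)$ with $U=2^kh\le z^2$.

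If $U/h\le100z^4\Lambda$, the block contributes at most its number of dates, which is $U/h$. Otherwise put $s=36z^4v^2\Lambda^2/U$. Then (7) holds throughout the block, and $s\le6z^4\Lambda h$. The time $\tau$ lies in at most $(s+4v)/h+1$ of the intervals $(ih-s,ih+4v]$. By (6) and (8), the block contributes at most

$$C\big((s+4v)/h+1\big)+C(U/h)h_0^2\le Cz^4\Lambda .$$

There are $O(z^2)$ values of $h$, so $\mathbb EN\le Cz^8\Lambda\le C\Lambda\mathcal L^4$. $\square$

The exponent $1/2$ comes from balancing two counts. Ignoring logarithms, a unit of time holds at most $1/h$ waits of length $h$, and the dilation in Step 4 shows that only about $1+dh$ of them occur before the exit. The two bounds meet at $h=1/\sqrt d$.

A linear delay cost adds only a dimension-free term.

**Corollary 2 (Delay costs).** *Add $C_d(T\wedge\tau\wedge H)$ to the loss, and let $R_{\rm cont}$ be the optimal risk under free continuous observation. For every convex $K$,*

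$$R^*\le R_{\rm cont}+Cc\Lambda\mathcal L^4+C(1+C_d)\sqrt c .$$

**Proof:** Run $\pi_c$ with its waits capped at $\sqrt c$. The expected number of capped waits is at most $1+1/\sqrt c$. The proof of Theorem 2 counts the others.

Given any continuous-observation policy, repeat its declaration at the next sampling date, unless $\pi_c$ has already raised the alarm. Apart from sampling fees, this adds at most $C_d\sqrt c+C_0c+C_rc(\mathbb EN+1)$ to its risk.

This rule uses the whole past path. However, the sampled states form a Markov chain in the full filtration, and the conditional losses depend only on the current date and sample. By optimal stopping theory for Markov chains [21], rules based on the samples alone have the same infimal risk on this schedule. $\square$

### 3.3 Deadlines That Cannot Be Anticipated

Our lower bounds rest on one observation. If a sample gives little warning beyond a lag $w$, then about $1/w$ samples are needed.

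**Lemma 1 (Short notice).** *Let $K$ be any open set, let $1/w$ be an integer, and put $J_j=(jw,(j+1)w]$. Suppose that an event $G$ determined by $X$ and constants $\Gamma\ge1$, $p_0\in(0,1)$ satisfy*

$$\mathbb P(G,\ \tau\in J_j\mid\mathcal F_{iw})\le\Gamma w\qquad(0\le i<j<2/w),\tag{9}$$

$$\mathbb P(\tau\le1)-3\,\mathbb P(G^c)-3\,\mathbb P(\tau\le w)\ge p_0.\tag{10}$$

*Then there is $\kappa>0$, depending only on $\Gamma$ and $p_0$, such that every policy with $\mathrm{err}\le\kappa$ has $\mathbb EN+2\ge\kappa/w$.*

**Proof:** Assume $\mathbb EN<\infty$. Put $u=p_0/(10\Gamma)$ and $i_k=\lceil t_k/w\rceil$. At each date $t_k$, draw up a list of cells. If the next planned action is a sample, list $J_{i_{k+1}-1}$ and $J_{i_{k+1}}$. If it is a declaration, list the cells meeting $(T,T+u]$, of which there are at most $u/w+2$. In both cases keep only the indices $j$ with $i_k<j<2/w$.

Suppose that $\mathcal A$ occurs, $T\le1$, and $w<\tau\le T+u$. Let $\tau\in J_j$, and let $k\le N$ be the largest index with $i_k<j$. If $k<N$, then $j\le i_{k+1}\le j+1$. If $k=N$, then $J_j$ meets $(T,T+u]$. Either way, $J_j$ is on list $k$.

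List $k$ is known at time $i_kw$. Moreover, (9) remains true if we also condition on $H$ and on the policy's randomization. Summing over the lists gives

$$\mathbb P(\mathcal A,\ T\le1,\ \tau\le T+u)\le\mathbb P(G^c)+\mathbb P(\tau\le w)+\Gamma\big(u+2w(\mathbb EN+2)\big).$$

On $\mathcal A\cap\{\tau>T+u\}$, the alarm is false with conditional probability at least $1-e^{-u}\ge u/2$. So this event has probability at most $2\,\mathrm{err}/u$. Finally,

$$e^{-1}\mathbb P(\tau\le1)\le\mathbb P(\tau\le1,\Theta=1)\le\mathrm{err}+\mathbb P(\mathcal A,\ T\le1).$$

Combining these bounds with (10) yields $p_0/e\le(1+2/u)\,\mathrm{err}+p_0/10+2\Gamma w(\mathbb EN+2)$, which proves the lemma. $\square$

**Theorem 3 (Many samples are necessary).** *There are absolute constants $\kappa,\Lambda_0>0$ with the following properties.*

1. *Let $d$, $B$ and $m\le\infty$ satisfy $\Lambda:=1+\min\{B,\sqrt d,\log m\}\ge\Lambda_0$. There are a convex polyhedron $K\subset\mathbb R^d$ with at most $m$ facets, a drift of norm $B$ and a point $x_0\in K$ for which every policy with $\mathrm{err}\le\kappa$ has $\mathbb EN\ge\kappa\Lambda/\log\Lambda$.*
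2. *For $d=2$, $b=0$ and any $N_0$, there are a nonconvex $K$ and a point $x_0\in K$ for which every policy with $\mathrm{err}\le\kappa$ has $\mathbb EN\ge N_0$.*

**Proof:** *Part 1: construction.* Let $Q\ge10$ be an absolute constant, chosen at the end. The constants $\kappa,C$ below do not depend on it. Put

$$n=d-1,\qquad a^2=\min\{B/Q,\ \sqrt n/Q,\ \log m\},\qquad M=\Big\lfloor\frac1{a^2\bar\Phi(a)}\Big\rfloor,\qquad\frac1w=\Big\lfloor\frac{a^2}{96\log a}\Big\rfloor .$$

By choosing $\Lambda_0$ large, we may assume that $a$ is large. Divide $[1/2,7/2]$ into $\lceil3a\rceil$ equal intervals, and let $f$ be the minimum of the lines through the corresponding chords of $t\mapsto\sqrt t$. Then $|f(t)-\sqrt t|\le0.1/a^2$ on $[1/2,7/2]$.

Take independent uniform unit vectors $g_1,\dots,g_M$ in $\mathbb R^n$. Independently, take standard Brownian motions $W_0$ in $\mathbb R$ and $V$ in $\mathbb R^n$. Set

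$$K=\{(s,y):\langle g_k,y\rangle<a\,f(1+s/B)\text{ for all }k\le M\},\qquad X(t)=\big(Bt+W_0(t),\ V(1+t)\big).$$

The polyhedron has at most $M\lceil3a\rceil\le e^{a^2}\le m$ facets. The instance, consisting of $K$ and $x_0=(0,V(1))$, is random for now.

Let $G'$ be the event that

$$|W_0(t)|\le B/a^2\ \text{ on }[0,2],\qquad\Big|\frac{|V(t)|^2}{nt}-1\Big|\le a^{-2}\ \text{ on }[1,3].\tag{11}$$

Doob's inequality gives $\mathbb P(G')\ge1-20/Q^2$. Put $a_\pm=a\pm1/a$. On $G'$, for $t\in[1,3]$, the threshold that $\langle g_k,V(t)\rangle$ must stay below lies between $a_-\sqrt t$ and $a_+\sqrt t$.

For a unit vector $e$, the density of $\sqrt n\langle g_1,e\rangle$ is proportional to $(1-r^2/n)_+^{(n-3)/2}$. Since $n\ge a^4$, it is at most $C\varphi(r)$ everywhere and at least $\kappa\varphi(r)$ for $|r|\le2a$.

*The exit is likely.* Let $\nu$ be a large absolute constant. For $1\le k\le a^2/\nu$, put $s_k=1+k\nu/a^2$ and $e_k=V(s_k)/|V(s_k)|$. For $k<l$, the component of $V(s_l)$ orthogonal to $e_k$ has squared length distributed as $(s_l-s_k)\chi^2_{n-1}$. With probability $1-o(1)$ as $a\to\infty$, it is at least $(s_l-s_k)n/2$ for all pairs. Together with (11), this gives

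$$\langle e_k,e_l\rangle\le1-(s_l-s_k)/10 .$$

Condition on paths with these properties, and let $E_k=\{\sqrt n\langle g_1,e_k\rangle\ge a+3/a\}$. Each $E_k$ implies $\tau\le1$, and $\mathbb P(E_k)\ge\kappa\bar\Phi(a)$. Since $\bar\Phi(r)e^{r^2/2}$ is decreasing,

$$\mathbb P(E_k\cap E_l)\le C\,\bar\Phi\big(2a/|e_k+e_l|\big)\le C\,\bar\Phi(a)\,e^{-\nu(l-k)/40}.$$

For $\nu$ large, Bonferroni's inequality gives $\mathbb P(\bigcup_kE_k)\ge\kappa a^2\bar\Phi(a)$. There are $M$ independent directions, so $\mathbb P(\tau\le1)\ge2p_0$ for an absolute constant $p_0>0$ that does not depend on $Q$.

*The exit gives short notice.* Let $Y$ be a standard scalar Brownian motion. For an interval $I\subset[1,3]$ of length $w$,

$$\mathbb P\big(Y(t)\ge a_-\sqrt t\text{ for some }t\in I\big)\le Ca^2w\,\bar\Phi(a)\le Cw/M .\tag{12}$$

Indeed, at each lag up to $a^{-2}$ after the first such time, $Y$ is above the curve with conditional probability at least $\bar\Phi(1/2)$. On the other hand, its expected time above the curve, in $I$ extended by $a^{-2}$, is at most $2w\bar\Phi(a_-)\le Cw\bar\Phi(a)$. A union bound in (12) gives $\mathbb P(G',\ \tau\le w)\le Cw$.

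Fix $i<j<2/w$ and $t=1+iw$. Define

$$F(r)=\mathbf 1_{\{r\le a_+\}}\,\mathbb P\big(Y(t')\ge a_-\sqrt{t'}\text{ for some }t'\in1+J_j\ \big|\ Y(t)=r\sqrt t\big),\qquad S_{ij}=\sum_{k\le M}F\Big(\frac{\langle g_k,V(t)\rangle}{\sqrt t}\Big).$$

Condition on a value of $V(t)$ that satisfies (11). The terms of $S_{ij}$ are then independent, and their arguments have density at most $C\varphi$ on $[-a_+,a_+]$. For $r<-a_+$, monotonicity gives $F(r)\le F(0)\le3\,\mathbb EF(Z_1)$. By (12), the conditional mean of $S_{ij}$ is at most $CM\,\mathbb EF(Z_1)\le C_*w$, for an absolute constant $C_*$.

Each term is also small. Since $t'-t\ge w$, the event in $F$ requires

$$Y(t')-Y(t)\ \ge\ a_-\sqrt{t'}-a_+\sqrt t\ \ge\ \frac{a(t'-t)}4\ \ge\ \frac{aw}8+\frac{a(t'-t)}8 .$$

Brownian motion reaches this line with probability $e^{-a^2w/32}\le a^{-3}$. Hence $0\le F\le a^{-3}$, and the conditional mean of $e^{a^3S_{ij}}$ is at most $e^{2a^3C_*w}$. With $\Gamma=2C_*+1$, the event $S_{ij}>\Gamma w$ has conditional probability at most $e^{-a^3w}\le e^{-a}$.

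Let $G$ be the event that $G'$ holds and $S_{ij}\le\Gamma w$ for all pairs. Then $\mathbb P(G^c)\le20/Q^2+a^4e^{-a}$. On $G\cap\{\tau\in J_j\}$, some $\langle g_k,V\rangle$ is below $a_+\sqrt t$ at time $t$ and reaches the lower curve during $1+J_j$. For each fixed instance, a union bound therefore gives

$$\mathbb P(G,\ \tau\in J_j\mid\mathcal F_{iw})\le S_{ij}\mathbf 1_{\{S_{ij}\le\Gamma w\}}\le\Gamma w,$$

which is (9). Choose $Q$ large, and then $a$ large. Then (10) holds on average over the instance, so it holds for some fixed instance. That instance has $x_0\in K$, since $\mathbb P(\tau\le w)<1$. Lemma 1 proves Part 1.

*Part 2.* Let $n$ be a large integer and $w=n^{-2}$. Remove from the plane the closed discs of radius $r\le1/(4n)$ centred on the lattice $(\mathbb Z/n)^2$. View $X$ on the torus $\mathbb R^2/(\mathbb Z/n)^2$.

From a uniform start, the probability of meeting a disc by time $w$ is continuous in $r$. It tends to $0$ with $r$, because points are polar, and it is at least $\pi/16$ at $r=1/(4n)$. Choose $r$ to make it equal to $w$, and choose $x_0$ with $\mathbb P_{x_0}(\tau\le w)\le w$.

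After a lag of at least $w$, the transition density relative to the uniform law lies between two positive absolute constants. So, for $i<j$, the path meets a disc during $J_j$ with conditional probability between $\kappa w$ and $Cw$ given $\mathcal F_{iw}$. The upper bound gives (9), with $G$ the sure event. The lower bound, applied to alternate cells, gives $\mathbb P(\tau\le1)\ge\kappa$, and hence (10) for large $n$. Lemma 1 yields $\mathbb EN+2\ge\kappa n^2$. $\square$

With (1), Theorems 2 and 3 prove the two-sided bound in the Introduction. In the hard instance, the drift expands the safe set at the rate at which the noise spreads. The process then stays near many facets for a long time, and each facet is dangerous only briefly.

### 3.4 The Exact Price of Information without Drift

Without drift, this cannot happen. We can then identify the leading term of the risk.

**Theorem 4 (A dimension-free price).** *Let $b=0$ and $L=\log(1/c)$.*

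1. *There is an absolute constant $c_0>0$ such that, for $c\le c_0$, every $d$, every convex $K$ and every $x_0\in K$,*
$$R^*\le c\,(4pL^2+CL\log L).$$
*The policy $\pi_\beta$ with $\beta=e^{-q}$ and $q=\lceil L+\log L\rceil$ satisfies this bound.*
2. *For every fixed bounded convex $K$ with smooth boundary and every fixed $x_0\in K$, we have $R^*=(4p+o(1))\,cL^2$ as $c\to0$.*

**Proof:** *Part 1.* Put $\varepsilon=c/q^2$ and

$$\chi(r)=\log\frac{r+q}{r+\varepsilon},\qquad\Psi=\frac1{q-1}\sum_{j=1}^{q-1}\chi(\rho_j).$$

The function $\chi$ is positive and decreasing, with $\chi''\ge|\chi'|/(r+\varepsilon)$. By (3),

$$\Delta\chi(\rho_j)\ \ge\ \frac{|\chi'(\rho_j)|}{\rho_j+\varepsilon}\big(|\nabla\rho_j|^2+\rho_j|\Delta\rho_j|\big)\ \ge\ \frac{q-\varepsilon}{q+\rho_j}\cdot\frac{\rho_j^2}{(\rho_j+\varepsilon)^2}\cdot\frac{f_{j+1}}{(2j+1)f_j}.$$

Use $\rho_q\le\rho_j\le A_q\rho_q$ in the first two factors. Apply the arithmetic–geometric mean inequality to the third. Its product over $j$ telescopes, and $f_q/f_1\ge\rho_q^{-2(q-1)}$. We obtain

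$$\Delta\Psi\ge g(\rho_q),\qquad g(r)=\frac{q-\varepsilon}{k_q\,(q+A_qr)(r+\varepsilon)^2},\qquad k_q=\big((2q-1)!!\big)^{1/(q-1)}.$$

The function $g$ is bounded, convex and decreasing. Stirling's formula gives $ek_q=2q+O(\log q)$.

Let

$$I=\mathbb E\int_0^{\tau\wedge H}g(\rho_q(X(t)))\,dt=\mathbb E\big[g(\rho_q(X(H)));\ H<\tau\big].$$

Treating $r\ge q^{-2}$ and $r<q^{-2}$ separately, and using $\log y\le y^2$ in the second case, gives $\chi(r)\le\log(2q^3)+Cq^{-3}g(r)$. Also $0\le\Psi\le\chi(\rho_q)$, and $\Psi$ tends to $\log(q/\varepsilon)$ at $\partial K$. Itô's formula yields

$$\tfrac12I\le\mathbb E\,\Psi(X(\tau\wedge H))\le p\log(q/\varepsilon)+\log(2q^3)+Cq^{-3}I .$$

Hence $I\le2pL+C\log L$.

Consider a wait beginning at $x$, and put $r=\rho_q(x)$ and $u=r^2/e$. By (2), the wait lasts at least $\min(u,1)$. So the waits with $r>q^{-1/2}$ number $O(q)$ in expectation.

Suppose now that $r\le q^{-1/2}$. Since $1-\mu(x)>c$, Corollary 1 gives $r\ge2c/A_q\ge q\varepsilon$. For $t\le u$ we have $\mathbb P_x(\tau>t)\ge1-\beta$. Concavity of $\rho_q$ gives $\mathbb E_x[\rho_q(X(t));\ \tau>t]\le r$. By Jensen's inequality, the conditional expected contribution of the wait to $I$ is at least

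$$ue^{-u}(1-\beta)\,g\Big(\frac r{1-\beta}\Big)\ge\frac{1-C/q}{ek_q}.$$

Therefore $\mathbb EN\le(2q+C\log q)I+Cq\le4pL^2+CL\log L$. Since $\beta\le c/L$, (4) gives $\mathrm{err}\le CcL$. Now apply (1).

*Part 2.* Here constants may depend on $K$ and $x_0$. By Part 1, only the lower bound remains. We may restrict attention to policies with $R(\pi)\le5cL^2$, so that $\mathbb EN\le5L^2$ and $\mathrm{err}\le CcL^2$. Define $z$ by $\bar\Phi(z)=cL^3$, so that $z^2\sim2L$, and fix $\eta\in(0,1)$.

Call a wait from $x$ *bold* if it is longer than $\delta(x)^2/z^2$. By comparison with a supporting half-space, the first bold wait ends in a missed deadline with conditional probability at least $2\bar\Phi(z)e^{-\delta(x)^2/z^2}\ge cL^3$. So a bold wait occurs with probability $O(1/L)$.

Call any other wait from $x$ *rough* if the path moves a distance $\eta\delta(x)$ from $x$ during it. A rough wait occurs with probability at most $(5L^2+1)\,2d\,e^{-\eta^2z^2/(2d)}=o(1)$.

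Let $\sigma$ be the first of the following times: $T$, $\tau\wedge H$, the start of a bold wait, and the moment a wait becomes rough. Then

$$\int_0^\sigma\frac{dt}{\delta(X(t))^2}\le\frac{N+1}{(1-\eta)^2z^2}.\tag{13}$$

Put $\bar\mu=1-\mu$. We have $\mathbb P(\mathcal A)\ge p-\mathrm{err}$ and $\mathbb E[\bar\mu(X(T));\mathcal A]\le\mathrm{err}$. By Markov's inequality, with probability at least $p-o(1)$ we have both $\sigma=T$ and $\bar\mu(X(\sigma))\le cL^3$.

The function $\bar\mu$ solves $\frac12\Delta\bar\mu=\bar\mu-1$, is smooth up to the boundary, and vanishes there. Hopf's lemma gives $\bar\mu\ge\kappa\delta$, and a Taylor expansion at the boundary gives $|\nabla\bar\mu|/\bar\mu\le1/\delta+C$. Thus

$$\tfrac12\Delta(-\log\bar\mu)=\frac{|\nabla\bar\mu|^2}{2\bar\mu^2}+\frac{1-\bar\mu}{\bar\mu}\le\frac{1+\eta}{2\delta^2}+C_\eta .$$

Since $-\log\bar\mu\ge0$ and $\mathbb E\sigma\le1$, Itô's formula, Fatou's lemma and (13) give

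$$(p-o(1))L\ \le\ \mathbb E\big[-\log\bar\mu(X(\sigma))\big]\ \le\ \frac{(1+\eta)(\mathbb EN+1)}{2(1-\eta)^2z^2}+C_\eta .$$

These estimates are uniform over the policies considered. Let $c\to0$ and then $\eta\to0$ to obtain $R^*\ge(4p-o(1))\,cL^2$. $\square$

The constant has a simple reading. On episodes that end in the adverse event, the decision-maker must follow the process through about $L$ logarithmic scales, and crossing each scale safely takes about $4L$ samples. To first order, a bounded smooth convex safe set affects the risk only through the prior $p$.

## 4 Conclusions

For a Brownian time series with known drift and a known convex safe set, a timely alarm takes $1+\min\{|b|,\sqrt d,\log m\}$ samples in the worst case, up to factors logarithmic in $|b|$ and $1/c$. A rendezvous policy that holds the suspense of each wait constant attains this order. Without drift, such a policy has a dimension-free risk bound whose leading constant cannot be improved. Without convexity, no bound in terms of dimension and drift exists.

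We have not determined the exact power of the logarithm in Theorem 2, or whether the $\sqrt c$ term in Corollary 2 is needed. Our results count samples, and do not address the cost of computing the belief or the next date.

## References

[1] Alaa, A. M., & van der Schaar, M. (2016) Balancing suspense and surprise: Timely decision making with endogenous information acquisition, *Advances in Neural Information Processing Systems*. arXiv:1610.07505.

[2] Wald, A. (1947) *Sequential Analysis*, Wiley.

[3] Frazier, P., & Yu, A. J. (2007) Sequential hypothesis testing under stochastic deadlines, *Advances in Neural Information Processing Systems*.

[4] Anderson, R. F., & Friedman, A. (1978) Optimal inspections in a stochastic control problem with costly observations, II, *Mathematics of Operations Research*, 3(1).

[5] Bayraktar, E., & Kravitz, R. (2015) Quickest detection with discretely controlled observations, *Sequential Analysis*, 34(1).

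[6] Dyrssen, H., & Ekström, E. (2018) Sequential testing of a Wiener process with costly observations, *Sequential Analysis*, 37(1).

[7] Bayraktar, E., Ekström, E., & Guo, J. (2022) Disorder detection with costly observations, *Journal of Applied Probability*, 59(2).

[8] Reisinger, C., & Tam, J. (2022) Markov decision processes with observation costs: Framework and computation with a penalty scheme, arXiv:2201.07908.

[9] Holt, S., Hüyük, A., & van der Schaar, M. (2023) Active observing in continuous-time control, *Advances in Neural Information Processing Systems*.

[10] Munford, A. G., & Shahani, A. K. (1972) A nearly optimal inspection policy, *Operational Research Quarterly*, 23(3).

[11] Motoo, M. (1959) Some evaluations for continuous Monte Carlo method by using Brownian hitting process, *Annals of the Institute of Statistical Mathematics*, 11.

[12] Binder, I., & Braverman, M. (2012) The rate of convergence of the walk on spheres algorithm, *Geometric and Functional Analysis*, 22.

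[13] Hoel, H., & Ragunathan, S. (2022) Higher-order adaptive methods for exit times of Itô diffusions, arXiv:2208.11288.

[14] Ball, K. (1993) The reverse isoperimetric problem for Gaussian measure, *Discrete & Computational Geometry*, 10.

[15] Nazarov, F. (2003) On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

[16] Klivans, A. R., O'Donnell, R., & Servedio, R. A. (2008) Learning geometric concepts via Gaussian surface area, *IEEE Symposium on Foundations of Computer Science*.

[17] Landau, H. J., & Shepp, L. A. (1970) On the supremum of a Gaussian process, *Sankhyā, Series A*, 32.

[18] Borell, C. (2000) Diffusion equations and geometric inequalities, *Potential Analysis*, 12.

[19] Chen, Y., Xiao, J., Yang, D., Yuan, W., & Zhang, Y. (2026) Capacitary trapping and Brownian escape: A sharp Hardy principle for absorbing media, arXiv:2608.26663.

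[20] Rauch, J., & Taylor, M. (1975) Potential and scattering theory on wildly perturbed domains, *Journal of Functional Analysis*, 18.

[21] Shiryaev, A. N. (2007) *Optimal Stopping Rules*, Springer.
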